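# Differentiability and semismoothness in plane contact problems with small Coulomb friction and analytic data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study static contact with Coulomb friction in plane isotropic elasticity as a parameter-dependent quasi-variational inequality, without discretization or regularization. The contact boundary is straight, the data are analytic near it, and the friction coefficient lies below a bound independent of the data. We prove that the map from the data to the contact reaction, measured in $H^{-1}$, is Fréchet differentiable and semismooth unless the gap in the absence of contact forces vanishes identically. No strict complementarity is assumed. The derivative solves a linear mixed problem with an additional point condition at certain reversals of the slip, and it can be discontinuous. The results justify Newton and bundle methods for the associated inverse and optimization problems.

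**Keywords**

Quasi-variational inequality, Coulomb friction, sensitivity analysis, generalized Jacobian, semismoothness.

## 1 INTRODUCTION

Outrata (1996) proved that the solution map of a finite-dimensional quasi-variational inequality (QVI) is semismooth under linear independence and strong stability. He singled out design problems with Coulomb friction as an application. This programme was carried out for discretized contact problems (Beremlijski et al., 2002). However, the classical bound on the friction coefficient tends to zero with the mesh size (Haslinger, 1983), so nothing follows for the elastic body itself.

In function spaces, semismoothness is known for obstacle problems (Christof and Wachsmuth, 2021, 2023) and has been exploited for obstacle-type QVIs (Alphonse et al., 2024). For Coulomb friction there are existence theorems (Nečas et al., 1980; Ballard and Iurlano, 2023) and a conditional uniqueness criterion (Renard, 2006). We know of no published differentiability or semismoothness theorem for the full, unregularized law.

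We prove such a theorem in the plane. Sections 2 and 3 are preparatory: they provide Lipschitz stability and the structure of the active sets. Section 4 shows that the solution map, unlike its piecewise affine discretizations, remains differentiable when contact, stick or slip zones appear, merge or vanish. The derivative is not always obtained by freezing these zones, because single points may act on it as springs. Section 5 contains the main result, the semismoothness. Section 6 treats inverse and optimization problems.

We use the reciprocal formulation on $\Gamma=[-1,1]$. Let $H^s_\Gamma$ denote the distributions in $H^s(\mathbb R)$ supported in $\Gamma$, with norm $\|\cdot\|_s$. The reaction $r=(p,q)$ consists of the pressure and the friction force. The gap $u$ and the slip $v$ are given by $w=(u,v)=\mathcal Cr+g$, where

$$
\mathcal Cr(x)=\int_\Gamma\left\{\frac1{1-\beta^2}\begin{bmatrix}-\frac1\pi\log|x-x'|&\frac\beta2\operatorname{sgn}(x-x')\\[2pt]-\frac\beta2\operatorname{sgn}(x-x')&-\frac1\pi\log|x-x'|\end{bmatrix}+K(x,x')\right\}r(x')\,dx'. \tag{1}
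$$

Throughout we assume:

**(C)** $0<\beta<1$, the kernel $K$ is real analytic near $\Gamma\times\Gamma$, and $\mathcal C$ is symmetric and coercive on $H^{-1/2}_\Gamma$.

In suitable units, (C) holds for a bounded, partly clamped, homogeneous isotropic body whose boundary is straight and unclamped near $\Gamma$. In plane strain, $\beta=(1-2\nu)/(2-2\nu)$, where $\nu$ is Poisson's ratio. The explicit kernel is that of the half-plane (see Ballard and Iurlano, 2021). The remainder is traction-free near $\Gamma$, hence analytic (Muskhelishvili, 1953).

The parameter $g=(g_1,g_2)$ is the value of $w$ in the absence of contact forces. It is analytic if, for example, the foundation has an analytic profile and the loads act away from $\Gamma$. Fix an open rectangle $N\supset\Gamma$ in $\mathbb C$, symmetric about $\mathbb R$, such that $K$ is holomorphic near $\overline N\times\Gamma$. Let $\mathcal G$ be the Banach space of bounded holomorphic maps $N\to\mathbb C^2$ that are real on $\mathbb R$.

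For a friction coefficient $F>0$, the QVI is to find $r\in\mathcal K(p)$ such that

$$
\langle\mathcal Cr+g,\tilde r-r\rangle\ge0\quad\text{for all }\tilde r\in\mathcal K(p):=\{(\tilde p,\tilde q)\in H^{-1/2}_\Gamma:\ \tilde p\ge0,\ |\tilde q|\le Fp\}. \tag{2}
$$

**Definition 1** (cf. Qi and Sun, 1993). A Lipschitz map $S$ that is differentiable near $g$ is *semismooth* at $g$ if $\|S(g+h)-S(g)-S'(g+h)h\|=o(\|h\|)$.

We write $\zeta=x+iy$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Further, $B_R^+$ is the upper half-disc of radius $R$, $H$ is the Hilbert transform, and $\mathcal H^s$ is the Hardy class (Garnett, 1981). On harmonic functions $\Lambda=-\partial_y$. Functions on $\mathbb T$ are identified with their bounded harmonic extensions. Finally,

$$\theta=\arctan\beta F,\qquad \varepsilon=2\theta/\pi .$$

We always assume $0<F\le F_0$. The number $F_0$ depends only on $\mathcal C$, is fixed in Section 2, and ensures $\varepsilon\le1/10$.

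## 2 STABILITY ANALYSIS

In this section constants do not depend on $F$. Existence follows the fixed-point scheme of Nečas et al. (1980).

**Proposition 1.** For every $g\in\mathcal G$, the QVI (2) has a solution. Every solution belongs to $L^{3/2}(\Gamma)\cap L^4_{\rm loc}(-1,1)$ and satisfies a.e.

$$u\ge0,\quad p\ge0,\quad pu=0,\quad |q|\le Fp,\quad qv=-Fp|v|. \tag{3}$$

*Proof.* Given $s\ge0$ in $H_\Gamma^{-1/2}$, let $r$ solve the variational inequality with $\mathcal K(s)$ in place of $\mathcal K(p)$. Then $\|r\|_{-1/2}\le C\|g\|$, $u\ge0$ and $\langle p,u\rangle=0$.

Put $\hat u=u(\cos t)$, $\hat p=p(\cos t)|\sin t|$, $\hat s=s(\cos t)|\sin t|$ and $\hat q=q(\cos t)\sin t$, the last three as measures on $\mathbb T$. Since
$$2|\cos t-\cos t'|=|2\sin\tfrac{t-t'}2|\,|2\sin\tfrac{t+t'}2|,$$
the substitution preserves finite energy and gives
$$(1-\beta^2)\Lambda\hat u=\hat p-\beta H\hat q+f,\qquad \|f\|_{L^\infty}\le C\|g\|.$$

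The operator $M_\delta=\delta^{-1}\int_0^\delta e^{-y\Lambda}dy$ has a positive kernel and a positive symbol. Also $\delta\langle\hat p,M_\delta\Lambda\hat u\rangle=\langle\hat p,\hat u-e^{-\delta\Lambda}\hat u\rangle\le0$. With $|\mu|_\delta^2=\langle\mu,M_\delta\mu\rangle$ we obtain
$$|\hat p|_\delta\le\beta|\hat q|_\delta+C\|g\|\le\beta F|\hat s|_\delta+C\|g\|.$$
Thus $\hat p\in L^2$ if $\hat s\in L^2$ or $s=p$. In both cases $\hat u\in H^1$ and $\Lambda\hat u\le0$ a.e. on $\{\hat u=0\}$. This gives the Lewy–Stampacchia type bound
$$0\le\hat p\le\beta|H\hat q|+|f|.$$

If $s=p$, we can write $\hat p=\beta F\tau_1H(\tau_2\hat p)+\tau_3f$ with $|\tau_i|\le1$. For small $F$ the right side is a contraction in both $L^2$ and $L^4$, so $\hat p\in L^4$. Hölder's inequality gives $p\in L^{3/2}$, and (3) follows.

In general $\|\hat p\|_{L^4}\le CF\|\hat s\|_{L^4}+C\|g\|$. Hence $\hat s\mapsto\hat p$ preserves the nonnegative even functions in some ball of $L^4$. This map is weakly continuous, because weak convergence of $r$ in $L^{3/2}$ implies uniform convergence of $\mathcal Cr$. The Schauder–Tychonoff theorem applies. □

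A *field* is a pair $w=(u,v)=\operatorname{Re}(U,V)$, with $U,V$ holomorphic above a real interval. Put

$$\psi=-iU',\qquad P=\psi+\beta V',\qquad Q=-iV'-\beta U'. \tag{4}$$

Its *tractions* are the boundary values of $\operatorname{Re}P$ and $\operatorname{Re}Q$. Thus

$$p=\Lambda u+\beta v',\qquad q=\Lambda v-\beta u',\qquad (1-\beta^2)u'=\beta q-\operatorname{Im}P. \tag{5}$$

The field is *regular* if $U',V'$ are locally in $\mathcal H^{3/2}$.

To a pair $(r,g)$ we assign the field with
$$P(\zeta)=\frac1{\pi i}\int_\Gamma\frac{p(x)\,dx}{x-\zeta}-i(1-\beta^2)(Kr+g)_1'(\zeta),$$
and $Q$ defined likewise from the second components. With suitable constants of integration, it has boundary values $\mathcal Cr+g$ and tractions $r$. Near $\Gamma$ it satisfies $|w|+|\nabla w|\le Cy^{-2}(\|r\|_{-1}+\|g\|)$.

The difference of two quadruples satisfying (3) obeys

$$pu\le0,\qquad (v+e)q\le F|v+e|\,|p| \tag{6}$$

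with $e=0$. A nonzero defect $e$ will be needed in Section 5. We exploit (6) by means of a holomorphic weight.

**Proposition 2.** Let $D>0$ and $\sigma$ be smooth on $\mathbb T$, with $|\sigma|\le F$. There is a smooth $n$ such that $m=1+\beta Hn$ satisfies

$$(1-\beta^2)\Lambda n+D(n-\sigma m)=0,\qquad m>0,\qquad |n|\le Fm. \tag{7}$$

*Proof.* With $m=a+\beta Hn$, the equation is a Fredholm problem of index one for $(a,n)\in\mathbb R\times H^1$. Take a nonzero solution, which is smooth. Then $m\not\equiv0$, since otherwise the equation forces $n=0$. With $D_1=D/(1-\beta^2)$,
$$m'=\beta\Lambda n=-\beta D_1(n-\sigma m),\qquad\Lambda m=-\beta n'.$$

Suppose $m$ changes sign. On each component $(x_1,x_2)$ of $\{m>0\}$ we have $\int\Lambda m=[m'/D_1]_{x_1}^{x_2}\le0$. On the other hand,
$$\int_{m>0}\Lambda m=\int_{m(x)>0}\int_{m(x')\le0}\frac{m(x)-m(x')}{4\pi\sin^2((x-x')/2)}\,dx'dx>0.$$
So we may normalize $m\ge0$ and $a=1$. At a zero of $m$ we would have $m'=n=0$ and $m''=D_1\Lambda m<0$. Hence $m>0$.

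Let $t=\max n/m$. At a maximum point, $(n-tm)'=0$ and
$$0\le\Lambda(n-tm)=(1+t^2\beta^2)\Lambda n.$$
The equation gives $t\le\sigma\le F$. The minimum is treated in the same way. □

A *weight* is a periodic holomorphic function $X=m-i\beta n$ with $|n|\le Fm$ and $m(i\infty)=1$. Since $|\arg X|\le\theta$, we have uniformly

$$|X|^{\pm1}\le C\max(1,y^{-\varepsilon}),\qquad \|X^{\pm1}\|_{\mathcal H^8}\le C. \tag{8}$$

With $\nabla^\perp=(\partial_y,-\partial_x)$, define
$$\mathbf p=\nabla u+\beta\nabla^\perp v,\qquad\mathbf q=\nabla v-\beta\nabla^\perp u,\qquad \mathbf s=m\mathbf q-n\mathbf p+(1-\beta^2)u\nabla n,$$
$$\mathbf J=mu\,\mathbf p+(v+e)\mathbf s+\frac{u^2n}{Fm}\nabla n,$$
$$\mathcal E=m(\nabla u\cdot\mathbf p+\nabla v\cdot\mathbf q)-C_0Fm|\nabla w|^2+\frac{u^2|\nabla n|^2}{2Fm}.$$
The constant $C_0$ is chosen in the next proof. Since $\nabla u\cdot\mathbf p+\nabla v\cdot\mathbf q\ge(1-\beta)|\nabla w|^2$, for small $F$ we have
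$$m|\nabla w|^2\le C\mathcal E,\qquad |\mathbf J|\le C(|w|+|e|)\sqrt{m\mathcal E}.$$
Finally, put $[e]^2=\iint\max(1,y^{-\varepsilon})|\nabla e|^2$. Then $[e]$ is equivalent to the $H^{(1+\varepsilon)/2}$ seminorm.

**Proposition 3.** Let $w$ be a regular field in one of the following situations.

(a) It is periodic and bounded, with tractions $(p,q)+f$, where $f\in L^{3/2}$. Here $\eta=1$ and $e=0$.

(b) It is defined on $B_R^+$, $R<1$, with tractions $(p,q)$. Here $f=0$, $e\in W^{1,3/2}(\mathbb T)$, and $\eta$ is smooth and vanishes near the arc.

If (6) holds, there is a weight such that

$$\iint\eta^2\mathcal E\le-\iint\nabla(\eta^2)\cdot\mathbf J+\frac CF[e]^2+\int\big((mu-nv)f_1+mvf_2\big). \tag{9}$$

In case (b), one weight serves for all $\eta$ supported in a given smaller half-disc, and

$$\iint\eta^2\mathcal E\le C\iint|\nabla\eta|^2m(|w|+|e|)^2+\frac CF[e]^2. \tag{10}$$

On finitely many disjoint open intervals we may further require:

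- $m$ is constant, if $p=q=0$ on the interval;
- $n=\sigma_0m$, if $u=0$ and $q=\sigma_0p$ on it, with a constant $\sigma_0=\pm F$.

*Proof.* The vector fields $\mathbf p,\mathbf q$ are divergence-free, and their outward normal traces are the tractions. Since $\nabla m=-\beta\nabla^\perp n$, also $\operatorname{div}\mathbf s=0$ and $\nabla m\cdot\nabla n=0$. Therefore
$$\operatorname{div}\mathbf J=m\nabla u\cdot\mathbf p+u\nabla m\cdot\mathbf p+\nabla(v+e)\cdot\mathbf s+\frac{u^2|\nabla n|^2+2un\nabla u\cdot\nabla n}{Fm}.$$
For a suitable $C_0$, Young's inequality gives $\operatorname{div}\mathbf J\ge\mathcal E-CF^{-1}m|\nabla e|^2$.

Suppose first that $p=-Du$ and $(v+e)(q-\sigma p)\le0$, with $D,\sigma$ as in Proposition 2. Use the weight given there. Apart from the terms with $f$, the outward normal trace of $\mathbf J$ is
$$-mDu^2+m(v+e)(q-\sigma p)+\frac{Du^2n(\sigma m-n)}{(1-\beta^2)Fm}.$$
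This is nonpositive for small $F$, because $n(\sigma m-n)\le F^2m^2/4$. The divergence theorem gives (9), and absorption gives (10).

In general take $\sigma=F\operatorname{sgn}(p(v+e))$. Choose a smooth $\xi$ close to $p$ in $L^{3/2}$, then a small $\tau>0$, and set
$$u_\tau=u-\tau\xi,\qquad D=\frac{|p|+\tau}{|u|+\tau|p|+\tau^2}.$$
From $pu\le0$ we get $|p+Du_\tau|\le|p-\xi|+\tau$. On prescribed intervals of the first kind use $D=\tau$ instead. On those of the second kind use $\sigma=\sigma_0$; there $D=1/\tau$. Extend $D,\sigma$ to $\mathbb T$ and mollify them.

The preceding calculation applies to $(u_\tau,v)$. Its boundary error is $m$ times a function tending to zero in $L^{3/2}$. By (8), a subsequence of the weights converges locally uniformly, and weakly in $L^8(\mathbb T)$.

Fatou's lemma handles the left side of (9). The flux term is uniformly integrable by (8), (10) and the bound on $|\mathbf J|$. The prescribed properties follow by passing to the distributional limit in (7). □

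**Proposition 4.** If $F_0$ is small enough, the following holds. Whenever $r\in L^{3/2}(\Gamma)$ and $w=\mathcal Cr+h$ satisfy (6) on $\Gamma$ with $e=0$,
$$\|r\|_{-3/5}\le C\|h\|_{W^{1,3/2}(\Gamma)}.$$
In particular, (2) has a unique solution $S(g)$, and $S:\mathcal G\to H_\Gamma^{-3/5}$ is Lipschitz.

*Proof.* On $\mathbb T$ let $Aw=(\Lambda u+\beta v',\Lambda v-\beta u')+\bar w$, where $\bar w$ is the mean. On $\Gamma$, the operator $K_1=\mathcal C-A^{-1}$ has a smooth kernel. Using a bounded extension operator $E$ for $W^{1,3/2}$, put
$$w=A^{-1}r+E(K_1r+h)\quad\text{on }\mathbb T.$$
Proposition 3(a) applies with $f=AE(K_1r+h)-\bar w$. By (8), (9) and Hölder's inequality,
$$\|w\|_{H^{2/5}}+\|r\|_{-3/5}\le C\big(\|w\|_{L^6}+\|r\|_{-1}+\|h\|_{W^{1,3/2}}\big).$$

If the assertion fails, there are such pairs with $F_i\to0$, $h_i\to0$ and $\|w_i\|_{L^6}+\|r_i\|_{-1}=1$. By compactness, a subsequence converges in these norms to some $(w,r)\ne0$. Moreover $n_i\to0$ and $m_i=1+\beta Hn_i\to1$ in $L^6$.

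Fatou's lemma in (9) gives $w\in H^{1/2}$ and $\langle Aw,w\rangle\le\langle AEK_1r,w\rangle$. This says $\langle r,\mathcal Cr\rangle\le0$. Hence $r=0$ and $w=0$, a contradiction. □

## 3 ACTIVE SETS

From now on $F$ is fixed. We consider the linear boundary conditions

$$\text{gap: }p=q=0;\qquad\text{slip}_\pm:\ u=0,\ q=\mp Fp;\qquad\text{stick: }u=v=0. \tag{11}$$

Each makes the real parts of two independent complex linear forms in $(U',V')$ vanish. A field satisfying one of them on an interval therefore continues across it by reflection. We also use the following consequence of the subharmonicity of $\log|f|$.

**(R)** If $f$ is holomorphic in a disc of radius $R$ with real centre and $|f|\le M|y|^{-l}$, then $|f|\le C_lMR^{-l}$ on the concentric disc of radius $R/2$.

For a bounded, compactly supported real function $\varphi$, put
$$Y_\varphi(\zeta)=\exp\Big(-\frac1\pi\int\frac{\varphi(x)\,dx}{x-\zeta}\Big).$$
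Its boundary argument is $-\varphi$, and it grows at most like a power of $1/y$. It is locally in $\mathcal H^8$ on intervals where $\varphi$ is continuous or bounded by $\theta$. If $|\varphi|\le\theta$ everywhere, it satisfies (8) locally.

Such factors are classical for the Carleman equation, and Ballard and Iurlano (2021) use them for sliding contact. We combine them with the squaring argument of Lewy (1972).

**Proposition 5.** Let $w_i$ be regular fields in $B_2^+$ such that $p_i\in L^4_{\rm loc}$, $|q_i|\le Fp_i$, $p_iu_i'=0$ a.e. and $|\nabla w_i|\le My^{-2}$. Then $U_i',V_i'$ are bounded in $\mathcal H^4$ on $B_1^+$. In particular, the $w_i$ are equicontinuous there.

Suppose also that $\nabla w_i\to\nabla w$ in $B_2^+$. Let $J\subset(-1,1)$ be compact, let $P$ be continuous near $J$, and let $p>0$ and $|\arg P|\le\theta$ on $J$. Then $p_i>0$ a.e. on $J$ for large $i$.

*Proof.* By (5), $|\arg P_i|\le\theta$ on $\{p_i>0\}$. Let $\varphi_i=\arg P_i$ there and $\varphi_i=0$ elsewhere. The function
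$$Z_i=(P_iY_{\varphi_i})^2$$
is locally in $\mathcal H^1$ and real on the boundary. Up to a null set, it is positive exactly where $p_i>0$. It extends by reflection and is locally bounded by (R). Hence $p_i,q_i$ are locally bounded in $L^4$. Subtracting their local Cauchy integrals from $P_i,Q_i$ and reflecting proves the first claim.

Along a subsequence, $Z_i\to Z=(PY)^2$, where $|\arg Y|\le\theta$ and $|Y|\ge y^\varepsilon/C$. Since $Z$ is holomorphic across $J$, this lower bound excludes zeros on $J$. The bounds on the arguments then give $Z>0$ on $J$. □

**Proposition 6.** Let $g_1\not\equiv0$. There is a finite set $\Sigma\subset\Gamma$, containing $\pm1$, such that the solution satisfies one of the conditions (11) on each component of $\Gamma\setminus\Sigma$. On these *zones* the following strict inequalities hold, respectively:
$$u>0;\qquad p>0\text{ and }\pm v>0;\qquad |q|<Fp.$$

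*Proof.* If $P\equiv0$, then $r=0$ and $g_1$ is a positive constant, so there is one gap zone. Assume $P\not\equiv0$. The conditions $p=q=0$ outside $\Gamma$ then imply, by (4), that neither $\psi$ nor $V'\pm iF\psi$ vanishes identically.

*Contact.* Form $Z$ as in the preceding proof. It is holomorphic near $\Gamma$ except possibly at $\pm1$, where (R) allows only poles. Hence it has finitely many zeros on $\Gamma$.

On intervals where $Z>0$, we have $p>0$ a.e. and $u=0$. On intervals where $Z<0$, the tractions vanish and $u'\ne0$. Those lying in $\Gamma$ therefore have $u>0$. It remains to examine a one-sided contact neighbourhood $J$ of an arbitrary $x_0\in\Gamma$.

*Sign of the slip.* In contact, $v\Lambda v=vq\le0$. In a gap adjacent to $x_0$, $\Lambda v=\beta u'$ has one sign. Replacing $v$ by $-v$ in this step if necessary, we have $\Lambda v\le0$ a.e. on $\{v>0\}$ near $x_0$.

Choose a small closed half-disc about $x_0$ such that, at each end of its arc, $v$ is nonzero or analytic. Such radii are dense. Then $\{v>0\}$ has finitely many components on the arc.

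Every component $G$ of $\{v>0\}$ in the half-disc meets the arc. Otherwise testing with $v1_G$ would give $\iint_G|\nabla v|^2\le0$. So there are finitely many such components.

Two points of $J$ separated by a point with $v<0$ cannot lie in the same component. A path joining them would enclose a component of $\{v<0\}$ that meets the boundary only in $J$, and the same test excludes this. After shrinking $J$, we therefore have $v\ge0$ or $v\le0$ on $J$. By symmetry assume $v\ge0$.

*Stick and slip.* Put $f=(V'+iF\psi)/(1-i\beta F)$. Almost everywhere on $J$,
$$f=v'\ \text{ on }\{v>0\},\qquad f=\frac{i(q+Fp)}{1-i\beta F}\ \text{ on }\{v=0\}.$$
Take $\varphi=0$ on the first set and $\varphi=\theta$ on the second. Then $Z_1=(fY_\varphi)^2$ extends across $J$.

Between its zeros we have either $Z_1<0$ or $Z_1>0$. In the first case $v=0$ and $q>-Fp$. In the second case the slip conditions hold and $v'\ne0$, so $v>0$; also $p>0$ because $Z>0$. At a zero $x_1\in J$ of $Z_1$ we have $f=O(|\zeta-x_1|^{1/2-\varepsilon})$. In particular $V'$ is continuous on $J$.

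To exclude accumulation of zeros at $x_0$, define $\varphi$ on the opposite side as follows.

- If that side is in contact with $v\ge0$, use the same definition.
- If it is a gap, $\operatorname{Im}f$ is a positive multiple of $u'\neq0$. Take the bounded continuous function $\varphi=\arg f$.
- If it is in contact with $v\le0$, then $\psi$ is analytic at $x_0$, and we may assume it has no other zero nearby. Apply the preceding description with $-F$ in place of $F$. At the exceptional points $v'=0$, $q=Fp$ and $p=\psi>0$, so $f\ne0$ there. On slip intervals $\operatorname{Im}f>0$. Thus $\varphi=\arg f$, defined as $\pi/2+\theta$ on stick intervals, is bounded and continuous.

In every case $Z_1$ extends to a punctured disc about $x_0$ and is meromorphic by (R). So $Z_1\neq0$ on a smaller $J$. If this is a stick interval, the symmetric argument also gives $q<Fp$ near $x_0$. Compactness of $\Gamma$ completes the proof. □

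**Proposition 7.** Let $g^i\to g$, where $g_1\not\equiv0$. On each compact subset of a zone of $S(g)$, the solutions $S(g^i)$ eventually satisfy the same condition (11). On slip zones, $v_i$ also has the sign of $v$.

*Proof.* By Propositions 4 and 5, the fields converge uniformly up to compact subsets of $(-1,1)$, and contact persists where $p>0$. This settles gap and slip zones. In a stick zone it gives $u_i=0$, so $\psi_i\to\psi=p$ locally uniformly by reflection.

Let $x_1$ range over a compact subset of a stick zone, and fix small $R,\delta>0$. The harmonic function $b=(x-x_1)^2+2Ry-y^2$ is nonnegative on $x_1+B_R^+$ and at least $R^2$ on its arc.

If $v_i(x_1)>0$ and $i$ is large, then $v_i-v-\delta b$ has a positive maximum on the flat side. There $v_i>0$, so the field is analytic, $v_i'=O(\delta)$ and $q_i\ge q-2R\delta$. But
$$q_i=-F(\psi_i+\beta v_i')=-Fp+O(\delta)+o(1).$$
For small $\delta$ this contradicts $q>-Fp$. Negative values are excluded in the same way. □

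## 4 DERIVATIVES

Fix $g$ with $g_1\not\equiv0$, and let $w$ be its solution field. We regard the intervals just outside $\Gamma$ as gaps. A point of $\Sigma$ under consideration is moved to the origin.

Suppose a field of polynomial growth satisfies the conditions (11) of the two adjacent zones. Two reflections continue $(U',V')$ around $0$, with a constant monodromy matrix. Thus $(U',V')$ is a sum of terms $\zeta^\lambda f_\lambda(\zeta)$ with $f_\lambda$ meromorphic. Modulo integers, the exponents are as follows.

| Adjacent zones | Exponents |
|---|---|
| same type | $0$ |
| slip and gap, or slip and stick | $0$ and one of $(1\pm\varepsilon)/2$ |
| opposite slips | $0$ and one of $\pm\varepsilon$ |
| gap and stick | two distinct numbers with real part $1/2$ |

Indeed, $\psi$ is real in contact. Modulo $\pi$, the argument of $P$ is $\mp\theta$ on slip$_\pm$ and $\pi/2$ on gaps. This makes the monodromy triangular in the middle two rows, and the other eigenvalue is found on $\psi=0$ or $P=0$. In the last row, the identity $P\pm iQ=-i(1\pm\beta)(U'\pm iV')$ gives the eigenvalues $-((1+\beta)/(1-\beta))^{\pm1}$.

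We call $0$ a *reversal point* if $v<0$ on the left and $v>0$ on the right, both sides being slip zones. There $\psi$ and $(-i\zeta)^{-\varepsilon}P$ are real on both sides.

Let $z=(z_1,z_2)$ be a field as above with finite Dirichlet integral. At a point that is not a reversal point, $\nabla z=O(|\zeta|^{-(1+\varepsilon)/2})$. At a reversal point,

$$z=\Big(0,\ z_2(0)+\frac c{\cos\theta}\operatorname{Re}(-i\zeta)^\varepsilon\Big)+z^0,\qquad z^0(0)=0,\quad\nabla z^0=O(1). \tag{12}$$

On the axis, $z_2=z_2(0)+c|x|^\varepsilon+O(|x|)$. We call $(c,z_2(0))$ the *datum* of $z$. It is *dissipative* if $c\,z_2(0)\ge0$.

For the solution itself, $(-i\zeta)^{-\varepsilon}P$ is holomorphic at a reversal point, because $p\in L^4_{\rm loc}$. It vanishes there to an even order $k\ge0$. Define

$$\kappa=\frac{(1+\varepsilon)\cdots(k+\varepsilon)}{\beta\,(k+1)!}\ \lim_{x\to0}\frac{p(x)\,|x|^{1-\varepsilon}}{|v(x)|}\in[0,\infty], \tag{13}$$

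where an empty product is $1$. The limit exists by (15) below. The *spring condition* is

$$c=\kappa\,z_2(0),\qquad\text{read as }z_2(0)=0\text{ if }\kappa=\infty. \tag{14}$$

The first step is to show that (6) leaves a trace at single points in the limit.

**Proposition 8.** Let $z^i$ be regular fields in $B_R^+$ satisfying (6), where $[e_i]\to0$, $\operatorname{supp}e_i\subset[-\rho_i,\rho_i]$ and $\rho_i\to0$. Suppose they satisfy fixed conditions (11) on the two intervals $\rho_i<|x|<R$. Suppose also that $z^i\to z$ locally uniformly up to the axis, away from $0$.

Then $z$ has finite Dirichlet integral near $0$. At a reversal point its datum is dissipative.

*Proof.* Take the weights of Proposition 3(b), with the prescribed behaviour on the gap and slip intervals, and pass to a limit weight $X$. By (10), $\iint m|\nabla z|^2<\infty$ near $0$. By (8), reflection and (R), $\nabla z=O(|\zeta|^{-1-\varepsilon/2})$. According to the table, only a leading term $(c_1,c_2)/\zeta$ in $(U',V')$ remains to be excluded.

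If one side is a gap, $m$ equals a positive constant there. If both sides have the same slip type, $\log X$ extends across $0$. In either case $m$ is bounded below in a vertical cone, which excludes this term.

In the remaining cases $z_1=0$ on both sides, so $c_1=0$. Between two stick zones the same reasoning gives $c_2=0$. Between different contact types, $c_2$ must lie on two different real lines, so again $c_2=0$.

At a reversal point, $X=(-i\zeta)^{-\varepsilon}X_1$ with $X_1$ holomorphic and $X_1(0)>0$. As in Proposition 3, we may pass to the limit in (9). This gives
$$0\le-\iint\nabla(\eta^2)\cdot\mathbf J$$
for radial cutoffs equal to $1$ near $0$. By (12),
$$\mathbf J=z_2(0)\,(m\nabla z_2-\beta n\nabla^\perp z_2)+O(|\zeta|^{\varepsilon-1}).$$
The outward flux of the bracket through a small semicircle is $\operatorname{Im}\int XV'd\zeta$. It tends to $\pi\varepsilon cX_1(0)/\cos\theta$. Shrinking the cutoff gives $c\,z_2(0)\ge0$. □

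**Proposition 9.** Let $\delta r\in H^{-1/2}_\Gamma$, and let $z$ be the field of $(\delta r,0)$. Suppose $z$ satisfies (11) on the zones of $S(g)$ and all its data are dissipative. Then $\delta r=0$.

*Proof.* The conditions (11) imply (6). Moreover, $\delta r\in L^{3/2}$ except near reversal points with $c\ne0$. We regularize at each such point.

Replace $(-i\zeta)^\varepsilon$ in (12) by $(\tau-i\zeta)^\varepsilon$, with $\tau>0$. On a fixed small interval $|x|<R$ and for all small $\tau$, the new slip has the sign of $c$. The new tangential traction is
$$-\frac{c\varepsilon}{\cos\theta}\operatorname{Re}(\tau-ix)^{\varepsilon-1}+O(1),$$
which has the opposite sign.

Use the new tractions on $|x|<R$ and the old ones elsewhere. Join the two displacements by a smooth cutoff inside the slip zones, outside $[-R,R]$. The resulting pairs $(r_\tau,z_\tau)$ satisfy (6), with $r_\tau\in L^{3/2}$ and $r_\tau\to\delta r$ in $L^1$.

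Furthermore, $z_\tau-\mathcal Cr_\tau\to0$ in $W^{1,3/2}(\Gamma)$. Away from the reversal points this follows from the uniform convergence of the tractions there. Near such a point, the difference is the trace of a traction-free field whose values and gradient are $o(1)y^{-2}$, so (R) applies. Proposition 4 now gives $r_\tau\to0$. □

Let $g^i,\tilde g^i\to g$ and $t_i\downarrow0$, with $h_i=(\tilde g^i-g^i)/t_i$ bounded in $\mathcal G$. By Montel's theorem and Proposition 4, along a subsequence $h_i\to h\in\mathcal G$ locally uniformly and
$$(S(\tilde g^i)-S(g^i))/t_i\to\delta r\quad\text{in }H^{-1}_\Gamma.$$
By Proposition 7 and (R), the quotient fields converge, with all derivatives, up to the axis away from $\Sigma$. We call their limit, the field of $(\delta r,h)$, a *secant limit*. By Proposition 8, it satisfies (11), has finite energy and has dissipative data.

**Theorem 10.** Assume (C), $0<F\le F_0$ and $g\in\mathcal G$ with $g_1\not\equiv0$. Then $S:\mathcal G\to H_\Gamma^{-1}$ is Fréchet differentiable at $g$.

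The derivative $S'(g)h$ is the unique $\delta r\in H_\Gamma^{-1/2}$ for which $\delta r$ and $z=\mathcal C\delta r+h$ satisfy (11) on the zones of $S(g)$ and (14) at its reversal points.

*Proof.* Uniqueness follows from Proposition 9. We show that every secant limit $z$ with $g^i=g$ satisfies (14).

Fields and the law (3) are invariant under conformal changes of variable that are real on the axis and tangent to the identity. Such changes also preserve data and $\kappa$. At a reversal point, choose the variable so that
$$P=a(-i\zeta)^\varepsilon\zeta^k,\qquad a>0.$$
This is done by taking an $\alpha$-th root of the analytic factor in $\Phi=\int_0^\zeta P$, where $\alpha=k+1+\varepsilon$.

For a real analytic $\omega$, let $\langle\omega\rangle$ be the field with $U=-i\beta\omega$ and $V=\omega$. It has boundary values $(0,\omega)$ and zero tractions. Then

$$w=w^*+\langle\omega\rangle,\qquad w^*=(0,\operatorname{Re}\Phi/\beta),\qquad\omega=-\frac1\beta\int_0^\zeta\psi=b\,\zeta^{j+1}+\cdots, \tag{15}$$

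with $b\ne0$. The field $w^*$ is homogeneous of degree $\alpha$. If $j\le k$, the sign of $v$ forces $j$ to be even and $b>0$.

Let $\gamma_l>0$ be the Taylor coefficients of $(1-s)^{-\varepsilon}$. Then (13) becomes
$$\kappa=0\ \ (j<k),\qquad\kappa=\frac{a\gamma_{k+1}\cos\theta}{\varepsilon\beta b}\ \ (j=k),\qquad\kappa=\infty\ \ (j>k).$$

We construct local solutions with the reversal moved to $\tau$. The form
$$T(x,\tau)=\sum_{l=0}^k\gamma_l\tau^lx^{k-l}$$
is positive for $(x,\tau)\ne0$. For $\tau/x<0$, this holds because the Taylor remainder of odd order $k+1$ is negative. The other cases are clear. Put
$$\Phi_\tau(\zeta)=a\int_\tau^\zeta(-i(\xi-\tau))^\varepsilon\,T(\xi,\tau)\,d\xi.$$
Expansion in $\tau/\zeta$ and homogeneity give, locally uniformly away from $0$,
$$\Phi_\tau=\Phi-\frac{a\gamma_{k+1}}\varepsilon\,\tau^{k+1}(-i\zeta)^\varepsilon+O(|\tau|^\alpha).$$
Define $w^\tau=(0,\operatorname{Re}\Phi_\tau/\beta)+\langle\omega_\tau\rangle$, where
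$$\omega_\tau=\begin{cases}\omega-\omega(\tau),&j\le k,\\ \omega-\omega(\tau)-\omega'(\tau)(\zeta-\tau),&j>k.\end{cases}$$

This field has $u=0$ and $q=-F\operatorname{sgn}(x-\tau)p$. Its pressure is comparable to $|x-\tau|^\varepsilon(|x|+|\tau|)^k$. Its slip vanishes at $\tau$ and increases on a fixed neighbourhood of $0$. Indeed, $\omega_\tau'\ge0$ if $j\le k$, while $|\omega_\tau'|\le C|x-\tau|(|x|+|\tau|)^k$ if $j>k$. Thus $w^\tau$ satisfies (3).

Fix $\lambda\in\mathbb R$ and choose $\tau_i^{\min(j,k)+1}=\lambda t_i$. A subsequence of $(w^{\tau_i}-w)/t_i$ converges away from $0$. The limit has datum $-\lambda\mathbf a$, where
$$\mathbf a=(0,b),\qquad\Big(\frac{a\gamma_{k+1}\cos\theta}{\varepsilon\beta},\,b\Big),\qquad\Big(\frac{a\gamma_{k+1}\cos\theta}{\varepsilon\beta},\,0\Big)$$
for $j<k$, $j=k$ and $j>k$, respectively. In each case $\mathbf a$ spans the line (14).

Let $\tilde w_i$ be the solution field for $\tilde g^i$, and apply Proposition 8 to $(\tilde w_i-w^{\tau_i})/t_i$. The datum of $z$ remains dissipative after adding any multiple of $\mathbf a$. The line (14) is a maximal monotone subset of $\mathbb R^2$, so the datum lies on it. This is Minty's argument.

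Taking $h_i=h$ proves that the linear problem has a solution $Lh$. By uniqueness $L$ is linear, and $\|Lh\|_{-1}\le C\|h\|_{W^{1,3/2}(\Gamma)}$ by Proposition 4. For arbitrary bounded $h_i$, both the difference quotients and $Lh_i$ converge along subsequences to the same $Lh$. This is Fréchet differentiability. □

*Remark.* The restriction on $g_1$ is necessary. If $g_1\equiv0$, then $S(g+t(1,0))=0$ for $t\ge0$. For $t<0$, the constraint $u\ge0$ forces its norm to be at least $|t|/C$.

## 5 GENERALIZED JACOBIANS AND SEMISMOOTHNESS

Call a reversal point *flat* if $j,k>0$, that is, if $v'(0)=0$ and $p=O(x^2)$. Only flat points can make the derivative discontinuous.

**Proposition 11.** If $g_1\not\equiv0$ and $S(g)$ has no flat reversal point, then $S$ is strictly differentiable at $g$. In particular, $S'$ is continuous at $g$.

*Proof.* Let $z=\lim(\tilde w_i-w_i)/t_i$ be any secant limit. Near a reversal point, the translates $w_i(\cdot+\lambda t_i)$ satisfy (3). By Proposition 8, $z-\lambda\partial_xw$ has a dissipative datum for every $\lambda$.

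If $j=0$ or $k=0$, then (15) shows that the datum of $\partial_xw$ spans the line (14). Hence $z$ satisfies (14), and it is the field of $(S'(g)h,h)$. □

**Example.** Flat points occur, and $S'$ can be discontinuous there. For $s_1\ge0$, let $p$ be the real part on $\mathbb R$ of
$$P=(\zeta^2+s_1)(-i\zeta)^\varepsilon(1-\zeta^2)^{(1-\varepsilon)/2}.$$
Then $p\ge0$ is supported in $\Gamma$. Put $q=-F\operatorname{sgn}(x)p$.

The function $P$ differs from the Cauchy integral of $p$ by $i$ times a real polynomial. So we can choose $g_1$ to realize this $P$, with $u=0$ on $\Gamma$. If $(Kr+g)_2$ is an odd cubic polynomial, then $\psi$ is even, bounded and analytic on $(-1,1)$. Choose this polynomial, affinely in $s=(s_1,s_2)$, so that
$$-\psi(0)=s_2,\qquad-\psi(x)\ge s_2+x^2\quad\text{for small }s_1.$$
For $s_2\ge0$, the slip is odd and $\beta v'=p-\psi>0$ for $0<|x|<1$. Thus $r=S(g(s))$ for an affine family $g(s)\in\mathcal G$.

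When $s_1,s_2>0$, the zones do not depend on $s$, while $\kappa=(s_1/s_2)\cos\theta$. For $h=(0,1)$, different values of $\kappa$ give different derivatives. Otherwise the common solution would have $c=z_2(0)=0$, and Proposition 9 applied to $z-(0,1)$ would give $z_2\equiv1$.

Hence $S'$ is discontinuous at $g(0)$. The example also shows that the spring condition cannot be omitted: freezing the zones and requiring $c=0$ would give $\delta r=0$ for this $h$.

At a flat point we replace translations by dilations. These preserve $w^*$ but not $\langle\omega\rangle$, and the next estimate controls the resulting defect.

We keep the coordinates of (15). Let $w_i$ be the solution field for $g+t_ih_i$, where $t_i\downarrow0$ and $\|h_i\|\le1$. Suppose $d^i=(w_i-w)/t_i$ has the secant limit $d$. Put
$$\mu=\alpha-j-1\ \ (j\le k),\qquad\mu=0\ \ (j>k).$$
Fix a smooth $\chi$, supported in $(-2,2)$ and equal to $1$ on $[-1,1]$.

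**Proposition 12.** There are $R>0$ and $\ell_i\to0$ such that, for large $i$, $v_i$ has no zero in $\ell_i\le|x|\le R$, and
$$E_i:=\chi(x/\ell_i)\big(x\omega'-\alpha\omega+\mu(v_i-v_i(0))\big)$$
satisfies $[E_i]=o(t_i)$. If $j\le k$, then also $v_i(0)/t_i\to d_2(0)$.

*Proof.* Set $\gamma=\alpha-\varepsilon/2$ if $j\le k$, and $\gamma=\alpha$ if $j>k$. Fix a small $R$. Let $\rho_i$ be the least number not below $t_i^{1/\gamma}$ such that $u_i=0$ and $xv_i>0$ for $\rho_i<|x|<4R$. By Proposition 7, $\rho_i\to0$.

Apply (10) to $d^i$, prescribing the weight on these two intervals. The argument of $(-i\zeta)^\varepsilon X_i$ is bounded and vanishes on them. Its gradient is therefore $O(1+\rho_i/|\zeta|^2)$ for $2\rho_i\le|\zeta|\le2R$. So $m_i$ is comparable to $|\zeta|^{-\varepsilon}$ there. For $|\zeta|\le2\rho_i$, Harnack's inequality gives $m_i\ge y\rho_i^{-1-\varepsilon}/C$.

The mean value inequality, reflection and (R) now yield

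$$|\nabla d^i|\le C\rho_i^{1+\varepsilon/2}y^{-2}\ \text{ in }B^+_{8\rho_i},\qquad|\nabla d^i|\le C|\zeta|^{\varepsilon/2-1}\ \text{ for }2\rho_i\le|\zeta|\le R. \tag{16}$$

In particular, $d^i$ is uniformly bounded on the second region.

Consider the rescaled fields $W_i=\rho_i^{-\alpha}(w_i-\langle\omega\rangle)(\rho_i\,\cdot)$. By (16),
$$|\nabla(W_i-w^*)|\le Ct_i\rho_i^{-\gamma}y^{-2}\le Cy^{-2}\quad\text{in }B_8^+.$$
Proposition 5 applies to them and gives

$$\|(v_i-\omega)'\|_{L^4(|x|<4\rho_i)}\le C\rho_i^{\alpha-3/4}. \tag{17}$$

Suppose $t_i\rho_i^{-\gamma}\to0$ along a subsequence. Then $\nabla W_i\to\nabla w^*$. On $\rho_i/2\le|x|\le2\rho_i$, Proposition 5 gives
$$u_i=0,\qquad v_i-v=O(t_i)+o(\rho_i^\alpha).$$
But $|v|\ge\rho_i^{\min(j+1,\alpha)}/C$ there, and $\gamma\ge\min(j+1,\alpha)$. Hence $xv_i>0$ there, contradicting the minimality of $\rho_i$. Thus $\rho_i$ is comparable to $t_i^{1/\gamma}$.

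For $e$ supported in an interval of length $\ell$, interpolation and Poincaré's inequality give

$$[e]\le C\ell^{3/4-\varepsilon/2}\|e'\|_{L^4}. \tag{18}$$

If $j>k$, take $\ell_i=2\rho_i$. Then $[E_i]\le C\rho_i^{k+2-\varepsilon/2}=o(\rho_i^\alpha)=o(t_i)$.

Let $j\le k$. By (17), the oscillation of $v_i-v$ on $|x|\le4\rho_i$ is $O(\rho_i^\alpha)=o(t_i)$. Together with (16), this gives $v_i(0)/t_i\to d_2(0)$ and $|v_i-v|\le Ct_i$ for $|x|\le R$. We can therefore take $\ell_i=Mt_i^{1/(j+1)}$ with $M$ large, and then $\ell_i=o(\rho_i)$.

The bracket defining $E_i$ equals
$$\big(x\omega'-(j+1)\omega\big)+\mu\big(v_i-\omega-v_i(0)\big).$$
The first term vanishes to order at least $j+2$, and the second vanishes at $0$. By (17) and (18),
$$[E_i]\le C\ell_i^{\,j+2-\varepsilon/2}+C(\ell_i/\rho_i)^{3/4-\varepsilon/2}\rho_i^{\alpha-\varepsilon/2}=o(t_i).\qquad\square$$

We can now prove the main result.

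**Theorem 13.** Assume (C) and $0<F\le F_0$. The solution map $S:\mathcal G\to H_\Gamma^{-1}$ of the QVI (2) is semismooth at every $g\in\mathcal G$ with $g_1\not\equiv0$.

*Proof.* Let $g^i=g+t_ih_i$, with $t_i\downarrow0$ and $\|h_i\|=1$. Pass to a subsequence on which $h_i\to h$ locally uniformly and $S'(g^i)h_i$ converges in $H^{-1}_\Gamma$. By Theorem 10, it suffices to show that the limit is $S'(g)h$.

Let $w_i$ and $\tilde w_i$ be the solution fields for $g^i$ and $g^i+s_it_ih_i$. For every sufficiently rapidly decreasing sequence $s_i>0$, the limit in question has the field
$$z=\lim(\tilde w_i-w_i)/(s_it_i).$$
This is a secant limit. Let $d=\lim(w_i-w)/t_i$ be the field of $(S'(g)h,h)$. By Proposition 9, we need only show that $z-d$ has a dissipative datum at each reversal point.

This is clear if the datum $(c,d_2(0))$ of $d$ is zero. Otherwise that datum spans the line (14), and we show that the datum of $z$ lies on the same line.

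Use the coordinates of (15), and put $(T_sf)(\zeta)=e^{-\alpha s}f(e^s\zeta)$. This operation preserves (3) and fixes $w^*$. Fix $\lambda\ne0$, write $s=\lambda s_i$, and define
$$\hat w_i=T_s(w_i-\langle\omega\rangle)+\langle\omega\rangle+(0,s\mu v_i(0)),$$
$$e_i=\frac{\chi(x/\ell_i)}{t_i}\Big(\frac{T_s\omega-\omega}s+\mu\,(T_sv_i-v_i(0))\Big).$$
For fixed $i$, we have $e_i\to E_i/t_i$ in $W^{1,4}$ as $s\to0$. By Proposition 12, we can choose $s_i$ so small that $[e_i]\to0$.

The field $\hat w_i$ has the same gap and tractions as $T_sw_i$. On $|x|\le\ell_i$,
$$\hat v_i+st_ie_i=(1+s\mu)T_sv_i.$$
On $\ell_i\le|x|\le R$, the function $v_i$ has no zero. So, for small $s_i$, the function $\hat v_i+st_ie_i$ has the sign of $T_sv_i$ on all of $[-R,R]$.

The law (3) depends on the slip only through its sign. It follows that $(\tilde w_i-\hat w_i)/(s_it_i)$ satisfies (6) with defect $-\lambda e_i$. By Proposition 7, it also satisfies the slip conditions (11) outside intervals shrinking to $0$.

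Since $T_sw^*=w^*$,
$$\frac{\hat w_i-w_i}{st_i}=\frac{T_sd^i-d^i}s+\Big(0,\frac{\mu v_i(0)}{t_i}\Big)\ \longrightarrow\ \hat d:=(x\partial_x+y\partial_y-\alpha)d+(0,\mu d_2(0))$$
locally uniformly away from $0$. The datum of $\hat d$ is
$$\big(-(k+1)c,\ (\mu-\alpha)d_2(0)\big).$$
This is a nonzero multiple of the datum of $d$. Indeed, $c=0$ if $j<k$, $d_2(0)=0$ if $j>k$, and $\mu-\alpha=-(k+1)$ if $j=k$.

By Proposition 8, $z-\lambda\hat d$ has a dissipative datum. The field $z$ does not depend on the choice of $s_i$, so this holds for every $\lambda$. Minty's argument puts the datum of $z$, and hence that of $z-d$, on the line (14). Proposition 9 gives $z=d$. □

*Remark.* Theorems 10 and 13 concern the $H^{-1}$ norm of the reaction. We make no claim about the energy norm, curved contact boundaries or nonanalytic data. Nor have we proved semismoothness at parameters with $g_1\equiv0$.

## 6 APPLICATIONS

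Assume (C) and $0<F\le F_0$. Let $\mathcal A\subset\mathbb R^n$ be open, and let $g:\mathcal A\to\mathcal G$ be continuously differentiable, with $g_1(\xi)\not\equiv0$ for all $\xi$. The parameter may describe remote loads, the position of a rigid punch, or its analytic profile.

Let $O:\mathcal A\times H^{-1}_\Gamma\to\mathbb R^l$ be continuously differentiable, and put
$$G(\xi)=O(\xi,S(g(\xi))).$$
Resultant contact forces and moments are of this form. So are displacements and stresses at interior points of the body.

**Proposition 14.** The map $G$ is locally Lipschitz, everywhere differentiable and semismooth in the sense of Qi and Sun (1993). If $S(g(\xi))$ has no flat reversal point, then the generalized Jacobian is $\partial G(\xi)=\{G'(\xi)\}$.

*Proof.* Proposition 4, Theorems 10 and 13 and the chain rule give the first two properties, together with
$$(G'(\xi)-G'(\xi_0))(\xi-\xi_0)=o(|\xi-\xi_0|).$$
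This estimate passes to limits and convex combinations of derivatives, hence to every element of $\partial G(\xi)$. That is semismoothness at $\xi_0$. The last assertion follows from Proposition 11. □

Consider first the inverse problem $G(\xi)=G_0$ with $l=n$, and let $\xi_0$ be a solution. Suppose all limits of $G'(\xi)$ as $\xi\to\xi_0$ are nonsingular. By Qi (1993, Thm. 3.1), the iteration
$$\xi_{i+1}=\xi_i-G'(\xi_i)^{-1}(G(\xi_i)-G_0)$$
converges locally superlinearly. If there is no flat reversal point at the solution, nonsingularity of $G'(\xi_0)$ suffices. Theorem 10 supplies the required matrix at every iterate, including those where strict complementarity fails.

Consider next the minimization of a scalar $G$ over a nonempty compact convex set $U_{\rm ad}\subset\mathcal A$. A minimizer exists, and every local minimizer $\xi_0$ satisfies the classical condition
$$G'(\xi_0)(\xi-\xi_0)\ge0\quad\text{for all }\xi\in U_{\rm ad}.$$
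The objective is semismooth, and the linear problem (11), (14) yields an exact element of $\partial G(\xi)$ at every $\xi$. These are the two properties required by bundle methods (Schramm and Zowe, 1992), obtained here for the continuous contact problem.
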